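# Near-Oracle Covariate Estimation and Selection in Joint Latent Space Models at Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Summary

Joint latent space models explain a network and many binary node covariates through shared latent positions. The existing error bound for the covariate coefficients is $\log q/n$ plus the squared error of the estimated positions, where $n$ counts nodes and $q$ counts covariates. In networks of bounded degree the second term need not vanish. We remove it. If the positions are spread out, as they are when drawn from an unknown density, the coefficients can be estimated with uniform squared error $n^{o(1)}\log q/n$ whenever the expected degree exceeds a constant. Up to the factor $n^{o(1)}$, this is optimal even when the positions are known. The estimator pools nodes with signed weights into a few synthetic reference points and reads off the log odds of each covariate at those points. We also show that some condition on spread is necessary. Without one, no estimator has squared error below $n^{-1/2-o(1)}$ at sublogarithmic degree.

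## 1. Introduction

Studies of contact and social networks often record many attributes but only a few ties for each participant. The analyst wants to know which attributes are related to the structure of the network, and how strongly. Latent space models (Hoff et al., 2002; Ma et al., 2020) describe that structure by a position $Z_i$ for each node. In the joint model of Zhang et al. (2022), binary attribute $j$ follows a logistic regression on these positions with coefficient vector $\beta_j$.

Crenshaw et al. (2026) select covariates in this model by a stabilized group lasso on estimated positions $\hat Z$. Their main result, Theorem 2, states that if $\|\hat Z-Z\|_\infty\le\delta_\infty$, then

$$\max_{j\le q}\frac1n\|\hat Z(\hat\beta_j-\beta_j)\|^2=O_p\Big(\frac{\log q}{n}+\delta_\infty^2\Big).\tag{1}$$

Let $d$ be the order of the expected degrees and $S$ the set of active covariates. Moving one position a distance $t$ changes the law of the data by a Kullback–Leibler divergence $O\{(d+|S|)t^2\}$. No first stage can therefore guarantee $\delta_\infty^2$ of smaller order than $1/(d+|S|)$. With few ties and few active covariates, (1) does not give consistency.

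Related results need growing degrees. Li et al. (2023) develop inference for the positions at polynomial degree. For a continuous response in the same network model, Zhang et al. (2026) obtain squared error $O_p(n^{-1}+d^{-2})$ under bounded degree heterogeneity. This is parametric when $d\gtrsim n^{1/2}$. Li et al. (2025) reach the parametric rate whenever $d\to\infty$, but for linear regression on acyclic subgraph frequencies.

Two questions remain. Can the coefficients be estimated accurately when individual positions cannot? If so, what must be assumed about the positions?

Our starting point is that a logistic regression in $k$ dimensions is determined by its odds at $k+1$ points. We construct signed weights under which the nodes collectively behave like one node at a single position, up to an error $n^{-1/2+o(1)}$. Such weights can be recognized from counts of edges and two-edge paths.

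Several ingredients are borrowed. Star counts were used as network moments by Bickel et al. (2011), across node partitions by Anandkumar et al. (2014), and with weights at bounded degree by Abbe et al. (2023), who estimate low-rank projections of a graphon consistently. Exponential tilting underlies the corrections for logistic measurement error of Stefanski and Carroll (1987) and Huang and Wang (2001). Our pilot analysis follows Guédon and Vershynin (2016), and our lower bound uses moment-matching priors as in Wu and Yang (2016).

This paper makes three contributions. First, we replace the right side of (1) by $n^{o(1)}\log q/n$ at every density from bounded degree upward, for fixed unknown positions that satisfy a spread condition. Second, we obtain exact support recovery at the corresponding signal strength. Third, we prove that this rate is impossible if the spread condition is weakened to the design condition of Crenshaw et al. (2026).

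## 2. Model

### 2.1. Model Set Up and Notation

We observe an undirected network $A$ on $n$ nodes and covariates $Y\in\{0,1\}^{n\times q}$, with $q\ge2$. All $A_{ii'}$, $i<i'$, and all $Y_{ij}$ are independent Bernoulli variables with

$$\operatorname{logit}P^A_{ii'}=\log\rho+a_i+a_{i'}+Z_i^\top Z_{i'},\qquad \operatorname{logit}P^Y_{ij}=\gamma_j+Z_i^\top\beta_j .$$

The parameters $x_i=(a_i,Z_i)\in\mathbb R^{1+k}$ are fixed and unknown, $k$ is fixed, and $0<\rho\le1$. This is the model of Crenshaw et al. (2026), with sociability $\alpha_i=a_i+\frac12\log\rho$. Put

$$d=n\rho,\qquad S=\{j:\beta_j\neq0\},\qquad W_{ii'}=\exp(a_i+a_{i'}+Z_i^\top Z_{i'}).$$

Translations of the positions are absorbed by $a$ and $\gamma$, and orthogonal maps act on $\beta$. We therefore use the loss

$$\mathcal E(\hat\beta,\beta)=\min_{O^\top O=I}\ \max_{j\le q}\|O^\top\hat\beta_j-\beta_j\|^2 .$$

Unmarked norms of vectors, matrices and tensors are Euclidean. For a power series $p(z)=\sum_\mu p_\mu z^\mu$ in $k$ variables, let $\|p\|_r=\sum_\mu|p_\mu|r^{|\mu|}$. This norm is submultiplicative. We write $\operatorname{av}_V$ for an average over the nodes in $V$, and set

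$$m=\lceil\log\log n\rceil,\qquad L=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\qquad B_n=m^L .$$

Then $B_n=n^{o(1)}$ and $L!=n^{2+o(1)}$. Finally, $\tau_0=0$, and $\tau_1,\dots,\tau_k$ is the standard basis of $\mathbb R^k$.

### 2.2. Estimation

The procedure uses a bound $M$ on the parameters, two tuning constants $\ell_1$ and $C_0$, and $\rho$. Only the order of $\rho$ matters, because a constant factor can be moved into the $a_i$. Split the nodes at random into layers $V_0,\dots,V_3$ of size $n'=\lfloor n/4\rfloor$, discarding any remainder.

**Initial Estimation**

Within $V_0$, maximize the network likelihood with logits $\log\rho+a_i+a_{i'}+G_{ii'}$ over the convex set

$$|a_i|\le M,\qquad G\succeq0,\qquad G\mathbf 1=0,\qquad G_{ii}\le M^2 .$$

Factor the best rank-$k$ approximation of the fitted $G$ to obtain $\hat x_i=(\hat a_i,\hat Z_i)$ for $i\in V_0$. For every other node, obtain $\hat x_i$ by maximizing the likelihood of its dyads with $V_0$ over $|a_i|,\|Z_i\|\le M$, holding the estimates on $V_0$ fixed.

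Let $\hat P$ be the resulting edge probabilities. For distinct nodes outside $V_0$ define

$$X_{ii'}=\frac{A_{ii'}-\hat P_{ii'}^2}{\rho(1-\hat P_{ii'})^2},$$

and put $X_{ii}=0$. This linearizes the odds at $\hat P_{ii'}$, so $X_{ii'}$ is nearly unbiased for $W_{ii'}$.

**Neighbourhood Features**

Given vectors $\phi_{i'}$ on a layer $V$, the star statistic of order $D$ at node $i$ is

$$\mathrm{St}_D(i;V,\phi)=\frac1{n'^D}\sum_{i_1,\dots,i_D\in V\ \text{distinct}}X_{ii_1}\cdots X_{ii_D}\ \phi_{i_1}\otimes\cdots\otimes\phi_{i_D}.$$

Treating tensors as vectors, define

$$\begin{aligned}
\phi_i&=(\hat Z_i^\mu)_{|\mu|\le\ell_1}, && i\in V_1,\\
\phi_i&=\mathrm{St}_{4m}(i;V_1,\phi), && i\in V_2,\\
\psi_i&=\mathrm{St}_{\lceil2L/m\rceil}(i;V_2,\phi), && i\in V_3.
\end{aligned}$$

For $i\in V_3$ let $N_i=\mathrm{St}_1(i;V_3,\psi)$. With averages over $V_3$, compute the vector $\bar N=\operatorname{av}N_i$ and the matrices

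$$\hat K=\operatorname{av}N_i\psi_i^\top,\qquad \hat K_j=\operatorname{av}Y_{ij}N_i\psi_i^\top,\qquad \hat T(g)=\operatorname{av}(g^\top\psi_i)\,\mathrm{St}_2(i;V_3,\psi).$$

**Covariate Selection**

A vector $f$ pools the nodes of $V_3$ with weights $f^\top\psi_i$. In Algorithm 1, the first term of the objective forces each pool to act like a single position. The second makes these positions congruent to $\tau_0,\dots,\tau_k$.

> **Algorithm 1. Reference points.**
>
> **Input:** $\bar N$, $\hat K$, $\hat T$.
>
> Over vectors $f_0,\dots,f_k,g_0,\dots,g_k$ of norm at most $B_n^{C_0}$ with $f_l^\top\bar N\ge e^{-2M}/2$, minimize
> $$\max_{l,l'}\Big\{\|\hat T(g_l)-(\hat Kf_l)(\hat Kf_l)^\top\|+\big|f_l^\top\hat Kf_{l'}-e^{\tau_l^\top\tau_{l'}}\big|\Big\}.$$
> **Output:** $f_0,\dots,f_k$, or zeros if the constraints are infeasible.

> **Algorithm 2. Coefficients and selection.**
>
> **Input:** $f_0,\dots,f_k$; $\hat K,\hat K_1,\dots,\hat K_q$; a penalty $\lambda\ge0$.
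>
> 1. For each $j$ and $l$, let $h_{jl}$ minimize $\|(\hat K-\hat K_j)h-\hat Kf_l\|$ over $\|h\|\le B_n^{C_0}$. Put $\hat o_{jl}=e^{-\|\tau_l\|^2}f_l^\top\hat K_jh_{jl}$.
> 2. Let $\tilde\beta_j$ be the projection of $\{\log(\hat o_{jl}/\hat o_{j0})\}_{l=1}^k$ onto the ball of radius $M$. Set $\tilde\beta_j=0$ if some $\hat o_{jl}\le0$.
> 3. Let $\hat\beta_j$ minimize $\frac12\|b-\tilde\beta_j\|^2+\lambda\|b\|$ over $b\in\mathbb R^k$.
>
> **Output:** $\hat\beta$ and $\hat S=\{j:\hat\beta_j\ne0\}$.

## 3. Theoretical Results

We first record the benchmark for known positions, then show that it is nearly attained with unknown positions, and finally examine the spread condition. All proofs are in the appendix.

### 3.1. Perfectly Observed $Z$

**Assumption 1 (Bounded parameters).** For a constant $M\ge1$, all of $|a_i|$, $\|Z_i\|$, $|\gamma_j|$ and $\|\beta_j\|$ are at most $M$.

Expected degrees are then of order $d$. The bounded network logits assumed by Crenshaw et al. (2026) correspond to $d\asymp n$. The following lower bound is standard.

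**Theorem 1 (Oracle Benchmark).** *Let $a$ and $Z$ be known and satisfy Assumption 1, and let $\log q\le n$. For every estimator there are $(\gamma,\beta)$ satisfying Assumption 1 under which $\mathcal E(\hat\beta,\beta)\ge\log q/(4M^2n)$ with probability at least $1/4$.*

### 3.2. Unobserved $Z$

**Assumption 2 (Spread).** There is a constant $\nu>0$ such that, for $1\le\ell\le L$, every real polynomial $p$ of degree at most $\ell$ satisfies

$$\frac1n\sum_{i=1}^np(Z_i)^2\ge\nu^\ell\|p\|_1^2 .$$

For centred positions, the case $\ell=1$ is the lower bound on the eigenvalues of $n^{-1}Z^\top Z$ used by Crenshaw et al. (2026).

Assumption 2 holds with probability tending to one if a fixed positive fraction of the positions are independent draws from a compactly supported law whose density is bounded below on some cube. The other positions and all the $a_i$ may be arbitrary. Indeed, the orthonormal Legendre polynomials of degree at most $\ell$ on that cube have coefficient sums at most $C^\ell$, which gives the inequality in expectation. By Chebyshev's inequality, all sample moments of degree at most $2L$ are within $n^{-1/3}$ of their means with probability tending to one. This error is negligible because $C^{-L}=n^{-o(1)}$.

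**Theorem 2 (Error Rate Without a Measurement Error Term).** *There are constants $d_0,\ell_1,C_0,C_1$, depending only on $(k,M,\nu)$, for which the following holds. Suppose Assumptions 1 and 2 hold and $d_0\le d\le n$. There is a random orthogonal matrix $O$, not depending on $Y$, such that each statement below has probability tending to one, uniformly in $d$, $q$ and the parameters.*

*(a) For any fixed $j$,*
$$\|O^\top\hat\beta_j-\beta_j\|\le B_n^{C_1}n^{-1/2}+\lambda .$$

*(b) With $\lambda_n=B_n^{C_1}(\log q/n)^{1/2}$,*
$$\max_{j\le q}\|O^\top\hat\beta_j-\beta_j\|\le\lambda_n+\lambda .$$

*In particular, if $\lambda\le\lambda_n$, then for $\hat Z=Z$ or any estimate $\hat Z$ with bounded rows,*

$$\max_{j\le q}\frac1n\|\hat Z(O^\top\hat\beta_j-\beta_j)\|^2=O_p\Big(n^{o(1)}\,\frac{\log q}{n}\Big).\tag{2}$$

**Corollary 1 (Support Recovery).** *With $\lambda=\lambda_n$, the inclusions $\{j:\|\beta_j\|>2\lambda_n\}\subseteq\hat S\subseteq S$ hold with probability tending to one.*

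Theorem 2 assumes nothing about $|S|$, strong convexity, score concentration or $\hat Z-Z$. Together with Theorem 1, it determines the minimax rate up to a factor $n^{o(1)}$.

For comparison, take $|S|$ bounded and $q$ polynomial in $n$. At $d=n^\theta$ with $0<\theta<1$, the bound (1) is at best $n^{-\theta}$, and at bounded $d$ it is of order one. The bound (2) is $n^{-1+o(1)}$ in both cases. In dense networks (1) can be smaller than (2) by a factor $n^{o(1)}$.

### 3.3. Positions Without Spread

Let $\mathcal P_1$ be the class of parameters with centred positions, diagonal $Z^\top Z$ and $|S|=1$ that satisfy Assumption 1 with $M=4$, and Assumption 2 for $\ell=1$ only, with $\nu=1/\{3(k+1)^3\}$.

**Theorem 3 (Lower Bound Without Spread).** *For every $k\ge1$ and $0<\varepsilon<1/2$ there is $c>0$ such that, if $1\le d\le c\log n$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_1}\ \Pr\big\{\mathcal E(\hat\beta,\beta)\ge n^{-1/2-\varepsilon}\big\}\ge\frac12 .$$

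The difficult configurations are block models with a vanishing fraction of displaced nodes. At low degree, a nearly discrete latent space is therefore harder than a continuous one.

## 4. Discussion

With spread positions, the error in $\hat Z$ need not be inherited by $\hat\beta$, even when a positive fraction of nodes is isolated. Like (1), this is a statement about coefficients. The linear predictor of an individual node still depends on that node's uncertain position.

The proof uses the exponential form of both odds. Exponentials are approximated to order $1/n$ by polynomials of degree $L$, and two rounds of star statistics reproduce such polynomials with variance $n^{o(1)}$. The sociabilities enter these statistics only as positive weights, so they need not be estimated consistently.

The results are asymptotic, the constants are large, and we report no numerical study. Algorithm 2 is convex, but Algorithm 1 is not, and we do not claim a polynomial-time solution. It remains open whether the factor $n^{o(1)}$ can be removed and whether the exponent in Theorem 3 is attained.

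## Appendix

### A.1. Proof of Theorem 1

Let $\gamma=0$ and $t^2=\log q/(M^2n)$. Compare $\beta=0$ with the mixture in which one uniformly chosen column equals $t\tau_1$. The chi-squared divergence of the mixture from the null is

$$q^{-1}\Big[\prod_i\{1+\tanh^2(tZ_{i1}/2)\}-1\Big]\le q^{-1}e^{nt^2M^2/4}\le1 .$$

The total variation distance is thus at most $1/2$. An estimator with $\mathcal E<t^2/4$ distinguishes the two cases, which proves the claim. ∎

### A.2. Proof of Theorem 2 and Corollary 1

Constants $c,C$ depend only on $(k,M,\nu)$, and $n$ is large. We write w.h.p. for "with probability tending to one, uniformly". We reveal, in order, the layers, the dyads meeting $V_0$, those between $V_1$ and $V_2$, those between $V_2$ and $V_3$, those within $V_3$, and $Y$. Each step conditions on the earlier ones.

By Chebyshev's inequality, w.h.p. the layer averages of all monomials of degree at most $2L$ are within $n^{-1/3}$ of the full averages. Hence every layer $V$ satisfies

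$$\operatorname{av}_Vp(Z_i)^2\ge\tfrac12\nu^\ell\|p\|_1^2\qquad(\deg p\le\ell,\ 1\le\ell\le L).\tag{A1}$$

Translate the positions to have mean zero on $V_0$. Step 1 will also rotate them. Such a motion increases $M$ to at most $3M^2$ and changes $\|p\|_1$ by a factor at most $C^\ell$. From now on $M$ and $\nu$ denote the adjusted constants, and this $M$ is the bound used in Section 2.2.

**Step 1: Pilot and edge weights.** Let $\Gamma$ be the matrix of fitted minus true logits from the convex program on $V_0$, diagonal included. Its entries have the form $\langle y_i,y'_{i'}\rangle$ for vectors of norm at most $C$. Each dyad's negative log-likelihood has curvature at least $c\rho$ on the feasible range. Therefore, w.h.p.,

$$c\rho\sum_{i\ne i'}\Gamma_{ii'}^2\le\sum_{i\ne i'}(A-P^A)_{ii'}\Gamma_{ii'}\le C\max_{\sigma,\sigma'\in\{\pm1\}^{V_0}}\sum_{i\ne i'}(A-P^A)_{ii'}\sigma_i\sigma'_{i'}\le Cn\sqrt d .$$

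The three inequalities use optimality, Grothendieck's inequality, and Bernstein's inequality with a union bound. Thus $\|\Gamma\|^2\le Cn^2d^{-1/2}$.

The doubly centred part $\hat G-ZZ^\top$ of $\Gamma$ is orthogonal to the part containing $\hat a-a$, so both obey this bound. Rank truncation at most doubles the Frobenius error and keeps $\|\hat Z_i\|\le M$. Lemma 5.4 of Tu et al. (2016) states that

$$\min_O\|\hat Z-ZO\|^2\le\frac{\|\hat Z\hat Z^\top-ZZ^\top\|^2}{2(\sqrt2-1)\,\sigma_k(Z)^2},$$

where $\sigma_k$ is the $k$th singular value. By (A1), after rotating the true parameters, $\operatorname{av}_{V_0}\|\hat x_i-x_i\|^2\le Cd^{-1/2}$.

For $i\notin V_0$ and $d\ge d_0$, the nodewise negative log-likelihood is then $cd$-strongly convex. Evaluating its gradient at $x_i$ gives

$$\|\hat x_i-x_i\|\le C(d^{-1/4}+\|\xi_i\|/d),\qquad \xi_i=\sum_{i'\in V_0}(A-P^A)_{ii'}(1,\hat Z_{i'}).$$

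The $\hat x_i$ are independent and bounded, and $E\|\xi_i\|^2\le Cd$. Chebyshev's and Bernstein's inequalities give, w.h.p.,

$$\operatorname{av}_{V_1}\|\hat x_i-x_i\|\le Cd^{-1/4},\qquad \max_{i\notin V_0}\|\hat x_i-x_i\|^2\le C\Big(d^{-1/2}+\frac{\log n}d\Big).\tag{A2}$$

For $d<\log n$ the second bound follows from boundedness alone.

Entrywise, $EX-W=-(P^A-\hat P)^2/\{\rho(1-P^A)(1-\hat P)^2\}$. By (A2) this is $O\{(\sqrt d+\log n)/n\}$. So the $X_{ii'}$ are independent over dyads and satisfy

$$|EX_{ii'}-W_{ii'}|\le Cn^{-1/2},\qquad E|X_{ii'}|\le C,\qquad EX_{ii'}^2\le Cn .\tag{A3}$$

**Step 2: Star statistics.** Suppose $\operatorname{av}_V\|\phi_{i'}\|^2\le\sigma^2$ and $i\notin V$. Put $v_i=(\operatorname{av}_{i'\in V}W_{ii'}\phi_{i'})^{\otimes D}$. Then

$$\|E\,\mathrm{St}_D(i;V,\phi)-v_i\|\le(C\sigma)^Dn^{-1/2},\qquad E\|\mathrm{St}_D(i;V,\phi)\|^2\le(CD\sigma^2)^D.\tag{A4}$$

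For the first bound, replacing $EX$ by $W$ costs $D(C\sigma)^Dn^{-1/2}$. Adding the tuples with a repeated index costs $D^2(C\sigma)^D/n'$.

For the second, let $y_{i'}=|X_{ii'}|\|\phi_{i'}\|/n'$. By (A3), $\sum Ey_{i'}\le C\sigma$ and $\sum Ey_{i'}^2\le C\sigma^2$. Grouping pairs of tuples by their number $r$ of shared indices bounds the second moment by

$$\sum_{r=0}^D\binom Dr^2r!\,(C\sigma^2)^r(C\sigma)^{2(D-r)}\le(CD\sigma^2)^D .$$

**Step 3: From polynomials to linear functionals.** Put $C_*=2e^{3M^2}$ and $\epsilon_0=\nu e^{-2M}/(4C_*^2M)$. Say that vectors $(v_i)_{i\in V}$ *reproduce degree $\ell$ at cost $\kappa$* if, for some $0\le D\le2\ell$, each $|\mu|\le\ell$ has a vector $w_\mu$ with

$$\|w_\mu\|\le\kappa,\qquad \operatorname{av}_V|w_\mu^\top v_i-e^{Da_i}Z_i^\mu|\le\epsilon_0^\ell .$$

**Lemma 1.** *Suppose this holds with $1\le\ell\le L$.*

*(i) Let $\omega_i\in[1/C_*,C_*]$, and let $\mathcal L$ be a linear functional on polynomials of degree at most $\ell$ with $|\mathcal L(p)|\le\|p\|_1$. Some $w$ satisfies $\|w\|\le C^\ell\kappa$, $\operatorname{av}|w^\top v_i|\le C^\ell$, and*

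$$\operatorname{av}\omega_i(w^\top v_i)p(Z_i)=\mathcal L(p)\qquad(\deg p\le\ell).$$

*(ii) For each $r\ge1$ there is a constant $\ell(r)$ such that, if $\ell\ge\ell(r)$ and $|\mu|\le\ell/2$, some $w$ with $\|w\|\le(C\ell)^\ell\kappa$ makes*

$$u_\mu(z)=\operatorname{av}e^{a_i+z^\top Z_i}\,w^\top v_i\qquad\text{satisfy}\qquad\|u_\mu-z^\mu\|_r\le e^{-\ell}.$$

*Proof.* Put $w(p)=\sum p_\mu w_\mu$ and $\mathcal B(p',p)=\operatorname{av}\omega_i\{w(p')^\top v_i\}p(Z_i)$. By (A1),

$$\mathcal B(p,p)\ge\Big\{\frac{(\nu e^{-2M})^\ell}{2C_*}-C_*(M\epsilon_0)^\ell\Big\}\|p\|_1^2\ge C^{-\ell}\|p\|_1^2 .$$

So $\mathcal B(p',\cdot)=\mathcal L$ has a solution $p'$. Evaluating at $p'$ gives $\|p'\|_1\le C^\ell$, and $w=w(p')$ proves (i).

For (ii), apply (i), rescaled, with $\omega_i=e^{a_i}$ and $\mathcal L(p)=\mu!\,p_\mu$. Then $u_\mu$ agrees with $z^\mu$ through degree $\ell$. The remaining terms have norm at most

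$$\mu!\,C^\ell\sum_{j>\ell}\frac{(kMr)^j}{j!}\le\frac{\ell^{\ell/2}C_r^\ell}{\ell!},$$

which is at most $e^{-\ell}$ for large $\ell$. ∎

Fix $R=128M^2e^{2M}/\epsilon_0$. Then fix $\ell_1\ge\max\{2,\ell(3R)\}$ with $e^{-\ell_1}\le1/(16R)$.

**Step 4: Features on $V_1$ and $V_2$.** By (A2), if $d_0$ is large, the features on $V_1$ reproduce degree $\ell_1$ at cost one, with $D=0$. Lemma 1(ii) gives functions $u_0,u_1,\dots,u_k$ within $1/(16R)$ of $1,z_1,\dots,z_k$ on the complex polydisc of radius $3R$.

Put $\zeta=(u_1,\dots,u_k)/u_0$. In the maximum norm, $\zeta-\mathrm{id}$ is at most $1/2$ on that polydisc. By Cauchy's estimate it is $1/2$-Lipschitz on the polydisc of radius $2R$. Thus $\zeta$ is injective there, and the contraction principle gives a holomorphic inverse from the polydisc of radius $R$ into that of radius $2R$.

Let $\ell=2m$, $D=2\ell$ and $|\mu|\le\ell$. The function $(z^\mu/u_0^D)\circ\zeta^{-1}$ is bounded by $(8R)^\ell$. Let $Q$ be its Taylor polynomial of total degree $D$. Cauchy's estimates give $\|Q\|_1\le C^\ell$, and an error at most $(8R)^\ell(2M/R)^D$ on the polydisc of radius $2M$. That polydisc contains every $\zeta(Z_i)$, so

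$$\big|e^{Da_i}u_0(Z_i)^DQ\{\zeta(Z_i)\}-e^{Da_i}Z_i^\mu\big|\le(128M^2e^{2M}/R)^\ell=\epsilon_0^\ell .$$

The first term is a homogeneous polynomial of degree $D$ in the quantities $e^{a_i}u_l(Z_i)$. These are linear functions of $\operatorname{av}_{i'\in V_1}W_{ii'}\phi_{i'}$ with bounded coefficients. Hence the vectors $v_i$, $i\in V_2$, of Step 2 reproduce degree $2m$ at cost $C^m$.

The observed features $\phi_i$, $i\in V_2$, are independent. By (A4), $E\operatorname{av}\|\phi_i\|^2\le m^{Cm}$ and

$$E\sum_\mu\frac{R^{|\mu|}}{\mu!}\big\|\operatorname{av}_{V_2}e^{a_i}Z_i^\mu(\phi_i-v_i)\big\|\le m^{Cm}n^{-1/2}.$$

Apply Lemma 1(ii) to the $v_i$, and use Markov's inequality to replace $v_i$ by $\phi_i$. W.h.p., $\operatorname{av}_{V_2}\|\phi_i\|^2\le m^{Cm}$, and each $|\mu|\le m$ has a vector $\tilde w_\mu$ of norm at most $m^{Cm}$ such that

$$\tilde u_\mu(z)=\operatorname{av}_{V_2}e^{a_i+z^\top Z_i}\,\tilde w_\mu^\top\phi_i\quad\text{satisfies}\quad\|\tilde u_\mu-z^\mu\|_R\le2(\log n)^{-2}.\tag{A5}$$

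**Step 5: Features on $V_3$.** Now let $D=\lceil2L/m\rceil\le\log n$. Write each $\mu$ with $|\mu|\le2L$ as $\mu_1+\dots+\mu_D$, where $0\le|\mu_l|\le m$. Define a linear map on polynomials of degree at most $2L$ by $\mathcal Mz^\mu=\prod_l\tilde u_{\mu_l}$. By (A5) and submultiplicativity,

$$\|\mathcal Mp-p\|_R\le\big[\{1+2(\log n)^{-2}\}^D-1\big]\|p\|_R\le\tfrac12\|p\|_R .$$

Let $\Pi$ truncate a power series at degree $2L$. Then $\Pi\mathcal M$ has an inverse of norm at most 2. For $|\mu|\le L$ put $p=(\Pi\mathcal M)^{-1}z^\mu$, so that $\|p\|_R\le2R^L$. The series

$$\mathcal Mp-z^\mu=(I-\Pi)(\mathcal Mp-p)$$

has $R$-norm at most $R^L$ and contains only degrees above $2L$. Consequently

$$|e^{Da_i}\mathcal Mp(Z_i)-e^{Da_i}Z_i^\mu|\le e^{2ML}R^L(M/R)^{2L}\le\epsilon_0^L .$$

For the vectors $v_i$, $i\in V_3$, of Step 2, we have $e^{Da_i}\mathcal Mp(Z_i)=w^\top v_i$ with $\|w\|\le2R^Lm^{CmD}\le B_n^C$. So these vectors reproduce degree $L$ at cost $B_n^C$. Since $D\log D\le3L$, (A4) also gives

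$$\|E\psi_i-v_i\|\le B_n^Cn^{-1/2},\qquad E\|\psi_i\|^2\le B_n^C.\tag{A6}$$

In particular, $\operatorname{av}\|\psi_i\|^2\le B_n^C$ w.h.p. All remaining averages are over $V_3$.

**Step 6: Weights that imitate a point.** Fix a simplex $\Sigma\subset\mathbb R^k$ containing the ball of radius $8M^2$ about zero, and put $r=2M+\max_{s\in\Sigma}\|s\|$. Let $\omega_i$ be any of the weight sequences $e^{a_i}$, $e^{2a_i}$ or $e^{a_i}(1-P^Y_{ij})$, $j\le q$. We claim that w.h.p., for all these weights and all $\|t\|\le r$, some $w$ with $\|w\|\le B_n^{C_0}$ satisfies

$$\sup_{\|s\|\le r}\big|\operatorname{av}\omega_i(w^\top\psi_i)e^{s^\top Z_i}-e^{s^\top t}\big|\le B_n^Cn^{-1/2}.\tag{A7}$$

This fixes $C_0$. To prove the claim, apply Lemma 1(i), rescaled by $r^L$, to $\mathcal L(p)=p(t)$. Expanding the exponential to degree $L$ gives (A7) with $v_i$ in place of $\psi_i$, with error at most $C^L/L!\le1/n$.

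To replace $v_i$ we use the following consequence of Sobolev's inequality, applied to each coordinate and summed.

> (S) Let $\Delta$ be a smooth random function on a fixed cube, with values in a Euclidean space of any dimension. If $E\|\partial^\mu\Delta\|^2\le C_\mu\delta^2$ pointwise for every $\mu$, then $E\sup\|\Delta\|^2\le C\delta^2$.

Regard $\operatorname{av}\omega_ie^{s^\top Z_i}(\psi_i-v_i)$ as a function of $(s,\gamma_j,\beta_j)$. Each derivative is an average of the independent vectors $\psi_i-v_i$ with bounded coefficients. By (A6), (S) and Markov's inequality, its supremum is at most $B_n^Cn^{-1/2}$ w.h.p. This proves (A7).

**Step 7: Moment estimates.** Condition on $\psi$, and define $b(s)=\operatorname{av}e^{a_i+s^\top Z_i}\psi_i$ and

$$\begin{aligned}
\bar b&=\operatorname{av}e^{a_i}b(Z_i), & K&=\operatorname{av}e^{a_i}b(Z_i)\psi_i^\top,\\
K_j&=\operatorname{av}P^Y_{ij}e^{a_i}b(Z_i)\psi_i^\top,\qquad & T(g)&=\operatorname{av}(g^\top\psi_i)e^{2a_i}b(Z_i)b(Z_i)^\top .
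\end{aligned}$$

The matrix $K$ is symmetric. Write $x\approx y$ if $\|x-y\|\le B_n^C(\log q/n)^{1/2}$, uniformly in all free indices and arguments. If $\lambda_n\ge2M$, part (b) is trivial because $\|\tilde\beta_j\|\le M$. Otherwise, taking $C_1$ larger than the finitely many exponents below makes all these errors $o(1)$.

We claim that w.h.p.

$$\bar N\approx\bar b,\qquad\hat K\approx K,\qquad\hat K_j\approx K_j,\qquad\hat T(g)\approx T(g)\quad(\|g\|\le B_n^{C_0}).\tag{A8}$$

Let $\sigma^2=1+\operatorname{av}\|\psi_i\|^2\le B_n^C$. By (A3), and after accounting for repeated indices, the biases of $\bar N$, $\hat K$, $\hat K_j$ and the tensor $\hat T$ are at most $C\sigma^3n^{-1/2}$.

Expand $\hat T$ in the independent centred variables $X_{ii'}-EX_{ii'}$, whose variances are at most $Cn$. A linear term has a coefficient of norm at most $Cn^{-2}\sigma\|\psi_i\|\|\psi_{i'}\|$. A quadratic term has a coefficient of norm at most $Cn^{-3}\|\psi_i\|\|\psi_{i'}\|\|\psi_{i''}\|$. The terms are orthogonal, so the total variance is at most $C\sigma^6/n$. The linear part of this calculation covers $\bar N$ and $\hat K$. Together with (S), it covers $\operatorname{av}P^Y_{ij}N_i\psi_i^\top$ uniformly in $j$.

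Finally, condition on the network. The bounded differences inequality and a union bound give, w.h.p.,

$$\max_j\|\operatorname{av}(Y_{ij}-P^Y_{ij})N_i\psi_i^\top\|^2\le C\,\frac{\log(nq)}n\operatorname{av}\|N_i\|^2\|\psi_i\|^2 .$$

The last average has expectation at most $C\sigma^4$. This proves (A8).

**Step 8: Algorithm 1 has a small minimum.** Let $w_t$, $w'_t$ and $w_{t,j}$ be the vectors in (A7) for the three types of weight. The function $b$ is a mixture of the exponentials $s\mapsto e^{s^\top Z_i}$ with total mass at most $B_n^C$. So (A7) gives, for $\|s\|,\|t\|\le r$,

$$w_t^\top b(s)\approx e^{s^\top t},\quad Kw_t\approx b(t),\quad T(w'_t)\approx b(t)b(t)^\top,\quad(K-K_j)w_{t,j}\approx b(t).\tag{A9}$$

Also $w_{\tau_l}^\top\bar b\approx\operatorname{av}e^{a_i+Z_i^\top\tau_l}\ge e^{-2M}$. Thus the choice $(w_{\tau_l},w'_{\tau_l})_{l=0}^k$ is feasible and has objective value $\approx0$. By (A8), any minimizer satisfies

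$$T(g_l)\approx(Kf_l)(Kf_l)^\top,\qquad f_l^\top Kf_{l'}\approx e^{\tau_l^\top\tau_{l'}},\qquad f_l^\top\bar b\ge e^{-2M}/3.\tag{A10}$$

**Step 9: Every minimizer represents $k+1$ points.** Put $\chi_l(s)=f_l^\top b(s)$. The last part of (A10) gives a point $s_l$ with $\|s_l\|\le M$ and $\chi_l(s_l)\ge e^{-3M}/3$. The Cauchy–Schwarz inequality for the positive definite kernel $e^{s^\top t}$ gives

$$\chi_l(s)^2\le e^{\|s\|^2}f_l^\top Kf_l\le3e^{\|s\|^2}.\tag{A11}$$

Multiply the first part of (A10) by $w_s^\top$ on the left and $w_t$ on the right. By (A9),

$$\chi_l(s)\chi_l(t)\approx\operatorname{av}(g_l^\top\psi_i)e^{2a_i+(s+t)^\top Z_i}.$$

The right side depends only on $s+t$. Therefore

$$\chi_l(s)\chi_l(t)\approx\chi_l\{(s+t)/2\}^2\qquad(\|s\|,\|t\|\le r).$$

Taking $t=2s_l-s$ and using (A11) shows that $|\chi_l|\ge c$ on $\Sigma$. By continuity $\chi_l$ is positive there. Hence $H=\log\chi_l$ satisfies

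$$|H(s)+H(t)-2H\{(s+t)/2\}|\le\delta\qquad(s,t\in\Sigma)$$

for some $\delta\approx0$.

We now use the classical stability argument for Jensen's equation. On a segment, subtract from $H$ its linear interpolant, and suppose the difference attains its largest modulus $e_*$ at $x$. Apply the last inequality to the nearer endpoint and its reflection through $x$. This gives $2e_*\le e_*+\delta$, so $e_*\le\delta$. By induction over the faces of $\Sigma$, $H$ is within $k\delta$ of its affine interpolant at the vertices. Thus there are $\theta_l\in[c,C]$ and $t_l\in\mathbb R^k$ with

$$\chi_l(s)\approx\theta_le^{s^\top t_l}\qquad(s\in\Sigma).\tag{A12}$$

If $t_l\ne0$, comparing $H$ at $s_l$ and $s_l+t_l/\|t_l\|$ and using (A11) gives $\|t_l\|\le7M^2$. So $t_l$ and $t_l+\beta_j$ lie in $\Sigma$. By (A10) and (A12),

$$e^{\tau_l^\top\tau_{l'}}\approx\operatorname{av}e^{a_i}\chi_l(Z_i)f_{l'}^\top\psi_i\approx\theta_l\chi_{l'}(t_l)\approx\theta_l\theta_{l'}e^{t_l^\top t_{l'}}.\tag{A13}$$

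Taking logarithms and double differences gives $(t_l-t_0)^\top(t_{l'}-t_0)\approx\tau_l^\top\tau_{l'}$. The matrix with rows $(t_l-t_0)^\top$, $1\le l\le k$, is therefore $\approx O$, where $O$ is its orthogonal polar factor. This matrix does not depend on $Y$.

**Step 10: The coefficients.** By (A9) and (A12),

$$Kf_l=\operatorname{av}e^{a_i}\chi_l(Z_i)\psi_i\approx\theta_lb(t_l)\approx(K-K_j)\,\theta_lw_{t_l,j}.$$

We may take $C_0$ one unit larger than Step 6 requires, so that $\theta_lw_{t_l,j}$ is feasible in Algorithm 2. Hence $(K-K_j)h_{jl}\approx\theta_lb(t_l)$. Multiplying by $w_s^\top$ gives

$$F(s):=\operatorname{av}e^{a_i}(1-P^Y_{ij})(h_{jl}^\top\psi_i)e^{s^\top Z_i}\approx\theta_le^{s^\top t_l}\qquad(s\in\Sigma).$$

Since $P^Y_{ij}=(1-P^Y_{ij})e^{\gamma_j+Z_i^\top\beta_j}$, (A12) yields

$$f_l^\top\hat K_jh_{jl}\approx\operatorname{av}P^Y_{ij}e^{a_i}\chi_l(Z_i)h_{jl}^\top\psi_i\approx\theta_le^{\gamma_j}F(t_l+\beta_j)\approx\theta_l^2e^{\|t_l\|^2}e^{\gamma_j+t_l^\top\beta_j}.$$

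By (A13), $\hat o_{jl}\approx e^{\gamma_j+t_l^\top\beta_j}$, which is bounded away from zero. Thus $\log(\hat o_{jl}/\hat o_{j0})\approx(t_l-t_0)^\top\beta_j$, and $\tilde\beta_j\approx O\beta_j$ uniformly in $j$.

The last line of Algorithm 2 moves $\tilde\beta_j$ by at most $\lambda$. Absorbing the rotation of Step 1 into $O$ proves (b). The same argument for one covariate, with $\log q$ replaced by 1, proves (a). Corollary 1 follows because $\hat\beta_j=0$ exactly when $\|\tilde\beta_j\|\le\lambda$. ∎

### A.3. Proof of Theorem 3

Notation in this proof is local, and constants may depend on $k$ and $\varepsilon$. Put

$$\kappa=\varepsilon/10,\qquad J=\lceil\kappa\log n\rceil,\qquad R=2+3e^{1/\kappa},\qquad\pi=n^{-1/4-\kappa}.$$

**Step 1: A submodel.** Form groups $G_1,\dots,G_k$ of size $n_1=\lfloor n/(k+1)\rfloor$, and let $G_0$ contain the other nodes. Set $a_i=0$ and $Z_i=\tau_l$ on $G_l$ for $l\ge1$. On $G_0$ set $a_i=0$ and $Z_i=2(\log u_i)\tau_1$, with $u_i\in[1,2]$. Let

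$$\gamma_1=h,\qquad\beta_1=\tau_1/2-h\mathbf 1,$$

and let the other covariates be fair coins. Outside $G_0$, the law of $Y_{i1}$ does not depend on $h$.

Only two parts of the data depend on $(u,h)$. One is the network within $G_0$. The other consists, for each $i\in G_0$, of a record containing $Y_{i1}$ and the dyads between $i$ and $G_1$. Let $f_u^h$ be the probability of a given record with $N$ edges and covariate value $y$. Then

$$f_u^0=\frac{F(u)}{1+u},\qquad F(u)=u^yQ(u),\qquad Q(u)=\frac{(\rho u^2)^N}{(1+\rho u^2)^{n_1}}.$$

Because $Q$ is even,

$$f_1^h-f_1^0=-\{\operatorname{logit}^{-1}(h)-\tfrac12\}F(-1).\tag{A14}$$

For complex $|u|\le R$ and large $n$, we have $|Q(u)|\le2\Xi$, where $\Xi=f_1^0R^{2N}e^{3dR^2}$. Summing over records, and taking $c$ small,

$$\sum\Xi^2/f_1^0\le e^{6dR^2+dR^4}\le n^\kappa.\tag{A15}$$

**Step 2: Two priors.** Let $v_l=1+l/J$ for $0\le l\le J$, and let $c_l$ be the Lagrange weights that extrapolate from these points to $-1$. Then

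$$1\le\sum_l|c_l|\le\sum_l\frac{(3J)^J}{l!(J-l)!}\le(6e)^J .$$

Hermite's remainder formula on the circle $|u|=R$ gives

$$\Big|\sum_lc_lF(v_l)-F(-1)\Big|\le4R\Big(\frac3{R-2}\Big)^{J+1}\Xi\le\frac{4R}n\,\Xi.\tag{A16}$$

Extrapolation is exact for the polynomial $1+u$, so the signed measure $\sum_lc_l(1+v_l)\delta_{v_l}$ has total mass zero. Write it as $\Delta(\mu_1-\mu_0)$, with probability measures $\mu_0,\mu_1$ and $1\le\Delta\le\frac32(6e)^J$.

Under hypothesis $b\in\{0,1\}$, draw the $u_i$ independently from $(1-\pi)\delta_1+\pi\mu_b$. Under hypothesis 0 use the shift $0$. Under hypothesis 1 use the shift $h$ defined by

$$\operatorname{logit}^{-1}(h)-\frac12=\frac{\pi}{(1-\pi)\Delta}.$$

Then $C^{-1}n^{-1/4-4\kappa}\le h\le C\pi$.

**Step 3: The records are indistinguishable.** Let $m_b$ be the law of one record. For large $n$, $m_b\ge f_1^0/2$. By (A14),

$$m_1-m_0=\frac\pi\Delta\Big\{\sum_lc_lF(v_l)-F(-1)\Big\}+\pi\int(f_u^h-f_u^0)\,d\mu_1(u).$$

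Since $|f_u^h-f_u^0|\le h\Xi$, (A16) gives $|m_1-m_0|\le C\pi^2\Xi$. By (A15),

$$\chi^2(m_1,m_0)\le C\pi^4n^\kappa=o(1/n).$$

The records are independent, so their joint laws are at total variation distance $o(1)$.

**Step 4: The network within $G_0$ is uninformative.** Fix a hypothesis. Compare its law with the law in which the dyads within $G_0$ are replaced by independent Bernoulli variables of mean $p_0=\rho/(1+\rho)$. One plus the chi-squared divergence equals

$$E\prod_{i<i'}\Big[1+\frac{\{P^A_{ii'}(u)-p_0\}\{P^A_{ii'}(u')-p_0\}}{p_0(1-p_0)}\Big],$$

where $u$ and $u'$ are independent posterior draws given the records. The pairs $(u_i,u_i')$ are independent and identically distributed.

A factor equals one unless all of $u_i,u_i',u_{i'},u_{i'}'$ differ from 1, and otherwise lies in $[1,1+C\rho]$. So the expectation is at most $Ee^{C\rho T^2}$, where $T$ counts the nodes with $u_i\ne1$ and $u'_i\ne1$. By (A15), $T$ is binomial with success probability at most

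$$\sum(2\pi\Xi)^2/m_b\le8n^{-1/2-\kappa}.$$

On the event $T\le n^{1/2-\kappa/2}$ we have $\rho T^2\le dn^{-\kappa}\to0$. For larger $t$, $\Pr(T=t)\le(8en^{-\kappa/2})^t$, while $e^{C\rho t^2}\le e^{Cdt}\le n^{\kappa t/4}$ if $c$ is small. Hence $Ee^{C\rho T^2}\to1$. Together with Step 3, this shows that the two laws of $(A,Y)$ are at total variation distance $o(1)$.

**Step 5: Conclusion.** With prior probability tending to one, at least half of $G_0$ lies at the origin. Counting pairs between those nodes and $G_1,\dots,G_k$ shows that the empirical covariance of the positions is at least $I/\{3(k+1)^2\}$. Centre the positions, absorbing the shift into $a$ and $\gamma$, and rotate them to diagonalize the covariance. Before centring, the positions have norm below $1.4$ and diameter below $1.8$, so the resulting parameters lie in $\mathcal P_1$.

These operations preserve $\|\beta_1\|$. This norm equals $1/2$ under hypothesis 0, and under hypothesis 1 it equals $(1/4-h+kh^2)^{1/2}\le1/2-h/2$. An estimator with $\mathcal E<h^2/16$ therefore identifies the hypothesis. By Step 4, it must fail with probability at least $1/2-o(1)$ under one of them. Finally, $h^2/16\ge n^{-1/2-\varepsilon}$ for large $n$. ∎
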